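# Certifying continuous-time systems of known order from samples alone: random sampling periods in place of prior bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate whether finitely many noisy point samples can certify a sampled-data controller for a continuous-time linear system of which only the order and a noise bound $\varepsilon$ are known. No derivatives, filtered signals, or bounds on parameters or bandwidth are available. For systems with $p$ outputs governed by a differential equation of order $\ell$, subject to disturbances and measurement noise, we show that high-probability certification is possible if and only if $p=1$ or $\ell=1$. Without disturbances it is possible for all $p$ and $\ell$. In all these cases, a zero-order-hold experiment with $J\ge2$ random, arbitrarily long sampling periods yields a set which contains the true system with any prescribed probability $1-\delta<1$. If the system is controllable and $\varepsilon$ is small, this set has radius $O(\varepsilon)$, and the guaranteed maximum sampling interval is asymptotically non-conservative. Randomness cannot be avoided in such experiments: on families of controllable oscillatory systems with simple poles, the smallest attainable $\delta$ is of exact order $\varepsilon^{J-1}$.

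## 1. Introduction

Consider a continuous-time plant whose input is updated at irregular instants $t_k$ and held in between. The maximum sampling interval (MSI) of the loop is the largest bound on $t_{k+1}-t_k$ under which stability is assured. If a model is known, the MSI can be bounded by many methods, see Fridman (2010) and the survey by Hetel et al. (2017). Berberich et al. (2021) showed how to guarantee an MSI from noisy data instead. Their data include samples of the state derivative. They explain how to estimate these if norm bounds on the unknown system matrices are given, and they leave the relaxation of that assumption open.

Later work also needs more than point samples of the signals. Eising and Cortés (2023) assume derivative samples. Rapisarda et al. (2024), Possieri (2026) and Wakaiki (2026a) avoid derivatives by integrating or filtering continuous-time records. Yang et al. (2026) use samples together with smoothness assumptions on the signals, and Wakaiki (2026b) passes from samples to signals through a bound on the reconstruction error. However, any bound on the behavior between samples is information about the plant which is supposed to be unknown. Two effects make it hard to obtain from data. A fast mode can be aliased to a slow one, and a plant with large coefficients can amplify a small disturbance until it explains the measurements.

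In this paper, we determine when samples alone suffice. We consider $p$ outputs obeying a differential equation of known order $\ell$, where $\ell=1$ corresponds to state measurements. The noise is bounded by $\varepsilon$ and need not be stochastic. The only probabilities are those of the experimenter's own random choices. The results are as follows.

1. Suppose that $p=1$, or $\ell=1$, or there is only measurement noise. Then two random sampling periods suffice to produce a set of models which, for *every* plant, misses the true one with probability at most $\delta$. For controllable plants and small noise, its radius is $O(\varepsilon)$, however slow the sampling is. With $n$ measured states and $m$ inputs, $2(n+m)+1$ samples are enough.
2. In the remaining case, where $p,\ell\ge2$ and disturbances are possible, no input and no sampling scheme gives a certificate that is better than guessing.
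3. With piecewise constant inputs, $\delta=0$ is unattainable for plants with a simple non-real pole. With $J$ periods, the optimal $\delta$ on families of controllable oscillatory plants with simple poles is of order $\varepsilon^{J-1}$.

The use of several rates or of randomness against aliasing is well established. Ding et al. (2009) reconstruct continuous-time models from exact non-uniformly sampled models, Cuyt and Lee (2020) combine coprime rates in exponential analysis, and Yue et al. (2016) study aliasing of state-space models. Alias-free random sampling goes back to Shapiro and Silverman (1960), and random dilations are used for band-limited sparse signals by Price and Song (2015). We borrow this idea. To our knowledge, what is new is a finite-sample guarantee which holds uniformly over an unbounded class of plants with continuous-time disturbances, together with the limits of any such guarantee.

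### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, $Z^\dagger$ for the pseudoinverse, and $\mathrm{col}$ for vertical stacking. The distance from $a\in\mathbb R$ to $2\pi\mathbb Z$ is $\langle a\rangle$. Functions of matrices are defined by the Cauchy integral (Higham, 2008).

## 2. Preliminaries

We consider the systems

$$y^{(\ell)}=\sum_{i=0}^{\ell-1}\big(P_iy^{(i)}+Q_iu^{(i)}\big)+d,\tag{1}$$

with $y(t),d(t)\in\mathbb R^p$ and $u(t)\in\mathbb R^m$. The integers $p,m,\ell$ are known. The parameter $\theta=[P_0\cdots P_{\ell-1}\ Q_0\cdots Q_{\ell-1}]$ ranges over all of $\mathbb R^{p\times\ell(p+m)}$, and $\theta_{\rm tr}$ denotes its true value. We interpret (1) through its observer form

$$\dot x_1=P_0y+Q_0u+d,\qquad \dot x_{i+1}=x_i+P_iy+Q_iu\quad(1\le i<\ell),\qquad y=x_\ell .$$

This form has dimension $n=p\ell$, and we denote its matrices by $(A,B,C)$. For $\ell=1$ it reads $\dot x=Ax+Bu+d$, $y=x$, with $\theta=[A\ B]$. The *poles* of $\theta$ are the eigenvalues of $A$, and its *bandwidth* is the largest modulus of their imaginary parts.

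The matrix $\mathcal O(A)=\mathrm{col}(C,CA,\dots,CA^{\ell-1})$ is invertible. Conversely, every $n$-dimensional triple with this property is similar to the observer form of exactly one $\theta$, namely

$$[P_0\cdots P_{\ell-1}]=CA^\ell\mathcal O(A)^{-1},\qquad Q_k=CA^{\ell-k-1}B-\sum_{i=k+1}^{\ell-1}P_iCA^{i-k-1}B.\tag{2}$$

The data consist of the applied input and finitely many samples $y_k=y(\tau_k)+v_k$ at exactly known instants. The initial state is unknown, and for a known $\varepsilon>0$,

$$\|d(t)\|\le\varepsilon,\qquad\|v_k\|\le\varepsilon.\tag{3}$$

In the *disturbance-free model*, it is additionally known that $d=0$. We denote by $\Sigma$ the set of all $\theta$ which reproduce the data for some initial state and some admissible noise.

A *procedure* selects a locally integrable input and finitely many sampling instants, possibly at random and adaptively. It stops in finite time and returns a set $\hat\Sigma$ of parameters. The noise may depend on the past of the experiment in any way, but not on random numbers which are yet to be drawn. All such dependencies are taken to be measurable.

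We call a procedure **$\delta$-sound** if

$$\Pr(\theta_{\rm tr}\notin\hat\Sigma)\le\delta$$

for every $\theta_{\rm tr}$, every initial state and all admissible noise. A property verified on all of $\hat\Sigma$ is then asserted wrongly with probability at most $\delta$. The informativity approach (van Waarde et al., 2020) is the $0$-sound choice $\hat\Sigma=\Sigma$.

**Assumption 1.** We have $p=1$, or $\ell=1$, or the model is disturbance-free.

Under Assumption 1, we construct a $\delta$-sound procedure (Section 3), bound the size of its output (Section 4), and derive MSI guarantees (Section 5). Section 6 shows that neither Assumption 1 nor the randomness can be dropped.

Our sampling periods lie in $[1,2]$. The unit of time is arbitrary, since changing it preserves the class (1) and only rescales the disturbance bound. The periods may therefore be as long as desired.

## 3. Data-driven localization of the poles

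Fix $M\ge\ell(p+m)$. A *block* with period $h\in[1,2]$ consists of $M+\ell$ equidistant samples $y_0,\dots,y_{M+\ell-1}$, with the input held at $u_k$ between samples $k$ and $k+1$. We define

$$\zeta_k=\mathrm{col}(y_k,\dots,y_{k+\ell-1},u_k,\dots,u_{k+\ell-1}),\qquad Z=[\zeta_0\cdots\zeta_{M-1}],\qquad Y=[y_\ell\cdots y_{M+\ell-1}],$$

$$\hat\Phi=YZ^\dagger,\qquad\sigma=\frac{\sigma_{\min}(Z)}{\sqrt M},\qquad\hat H(z)=z^\ell I-\sum_{i<\ell}\hat\Phi_iz^i,$$

where $\hat\Phi_i$ is the part of $\hat\Phi$ which multiplies $y_{k+i}$. If $\sigma\ge2^{\ell+2}\varepsilon$, let

$$r=2^{\ell+2}(1+\|\hat\Phi\|)\frac{\varepsilon}{\sigma},\qquad S=\Big\{z\in\mathbb C\ \Big|\ \sigma_{\min}(\hat H(z))\le r\Big(\sum_{i<\ell}|z|^{2i}\Big)^{1/2}\Big\}.\tag{4}$$

Otherwise, let $S=\mathbb C$. We will repeatedly use that $\|EZ^\dagger\|\le e/\sigma$ if all columns of $E$ have norm at most $e$.

For a given $\theta$, put $F=e^{Ah}$ and $G=\int_0^he^{As}\mathrm ds\,B$. We call $\Phi$ a *difference equation* of $\theta$ if all noise-free responses to held inputs satisfy $y_{k+\ell}=\Phi\zeta_k$.

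**Lemma 2.** Under Assumption 1, every pole $\lambda$ of every $\theta\in\Sigma$ satisfies $e^{\lambda h}\in S$. If $p=1$ or the model is disturbance-free, and if $\sigma\ge2^{\ell+2}\varepsilon$, then every $\theta\in\Sigma$ has a difference equation with $\|\Phi-\hat\Phi\|\le r$.

**Proof.** We may assume $\sigma\ge2^{\ell+2}\varepsilon$, so that $ZZ^\dagger=I$.

*Case $\ell=1$.* Let $q^*A=\lambda q^*$ with $\|q\|=1$, and put $z=e^{\lambda h}$ and $\mu=\max\{1,|z|\}$. The signal $q^*x$ obeys a scalar equation with pole $\lambda$, and $|e^{\lambda s}|\le\mu$ on $[0,h]$. Hence

$$|q^*y_{k+1}-zq^*y_k-q^*Gu_k|\le(2+h)\mu\varepsilon\le4\mu\varepsilon .$$

Multiplication by $Z^\dagger$ gives $\|q^*\hat\Phi-[zq^*\ \ q^*G]\|\le4\mu\varepsilon/\sigma\le\mu/2$. Thus $\mu\le2(1+\|\hat\Phi\|)$, and therefore $\|q^*\hat H(z)\|\le r$.

*Case $p=1$.* Let $\lambda_1,\dots,\lambda_\ell$ be the poles, and put

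$$\chi(z)=\prod_i(z-e^{\lambda_ih}),\qquad\mu=\prod_i\max\{1,|e^{\lambda_ih}|\}.$$

The Cayley–Hamilton theorem yields a difference equation $\Phi$ with characteristic polynomial $\chi$. Its residual on the data is $\chi(\mathsf s)(y_d+v)$, where $\mathsf s$ is the shift by $h$ and $y_d$ is the zero-state response to $d$. We apply the identity

$$f(t+h)-e^{\lambda h}f(t)=\int_0^he^{\lambda(h-s)}(\dot f-\lambda f)(t+s)\,\mathrm ds$$

once for each pole. Since $\prod_i(\frac{\mathrm d}{\mathrm dt}-\lambda_i)y_d=d$, this gives $|\chi(\mathsf s)y_d|\le h^\ell\mu\varepsilon$. Also $|\chi(\mathsf s)v|\le2^\ell\mu\varepsilon$. Therefore

$$\|\Phi-\hat\Phi\|\le2^{\ell+1}\mu\varepsilon/\sigma\le\mu/2 .$$

By Landau's inequality, $\mu$ is at most the Euclidean norm of the coefficient vector of $\chi$, so $\mu\le1+\|\Phi\|$. It follows that $\mu\le2(1+\|\hat\Phi\|)$ and $\|\Phi-\hat\Phi\|\le r$.

*Disturbance-free case.* The noise-free vectors $\mathrm{col}(y_{k+\ell},\zeta_k)$ of $\theta$ form a subspace of dimension at most $n+m\ell$ in $\mathbb R^{p+n+m\ell}$. It is annihilated by some $[W_+\ W]$ with $p$ orthonormal rows. Evaluating on the data gives

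$$\|W_+\hat\Phi+W\|\le e:=\sqrt{\ell+1}\,\varepsilon/\sigma\le1/2 .$$

For every unit row vector $w$,

$$1\le\|wW_+\|+\|wW\|\le\|wW_+\|(1+\|\hat\Phi\|)+1/2 .$$

Hence $\|W_+^{-1}\|\le2(1+\|\hat\Phi\|)$. The difference equation $\Phi=-W_+^{-1}W$ then satisfies $\|\Phi-\hat\Phi\|\le2(1+\|\hat\Phi\|)e\le r$.

In the last two cases, let $Ax=\lambda x$ with $x\ne0$, and put $z=e^{\lambda h}$. Then $Cx\neq0$, and the free response $z^kCx$ satisfies the difference equation. Thus $\hat H(z)Cx=\sum_{i<\ell}(\Phi_i-\hat\Phi_i)z^iCx$, which shows $z\in S$. ∎

Lemma 2 locates the poles up to multiples of $2\pi\mathrm i/h$, with constants which do not involve the plant. To remove the ambiguity, we let one block propose frequencies and test them on blocks whose periods are drawn afterwards.

**Procedure.** Fix $J\ge2$ and $\delta\in(0,1)$. All input values are drawn independently and uniformly from $[-1,1]^m$. A subscript $j$ refers to block $j$.

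1. Draw $h_1$ uniformly from $[1,2]$ and record a block.
2. Then draw $h_2,\dots,h_J$ independently and uniformly from $[1,2]$. Record one block for each, continuing the same trajectory.
3. For $L=1,2,\dots$, let $\mathcal N_L$ be the finite set of all $\nu\in[-L,L]$ with $\langle\nu h_1-\arg z\rangle=0$ for some nonzero root $z$ of $\det\hat H_1$. If $\mathcal N_L\neq\emptyset$, put
$$\eta_L=\frac1{|\mathcal N_L|}\Big(\frac{\delta}{2L^2}\Big)^{1/(J-1)}.\tag{5}$$
Accept $L$ if, for each $j\ge2$, every $z\in S_j$ is nonzero and satisfies $\langle\arg z-\nu h_j\rangle\le\eta_L$ for some $\nu\in\mathcal N_L$.
4. Put $\Omega=L+\pi$ for the smallest accepted $L$, and $\Omega=\infty$ if there is none. Return the set $\hat\Sigma$ of all $\theta\in\Sigma$ with bandwidth at most $\Omega$.

The procedure takes $J(M+\ell-1)+1$ samples. Only finitely many $L$ need to be examined, because $S_2$ has interior points while $|\mathcal N_L|\eta_L\to0$.

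**Theorem 3.** Under Assumption 1, the procedure is $\delta$-sound.

**Proof.** We condition on the first block. This fixes all $\mathcal N_L$ and $\eta_L$, while $h_2,\dots,h_J$ remain independent and uniform.

Let $\omega$ be the bandwidth of $\theta_{\rm tr}$. Since $\theta_{\rm tr}\in\Sigma$, an error requires that some $L$ with $L+\pi<\omega$ is accepted. By Lemma 2, $S_j$ contains a point with argument $\omega h_j$, whatever the noise is. Acceptance therefore implies

$$\min_{\nu\in\mathcal N_L}\langle(\omega-\nu)h_j\rangle\le\eta_L\qquad\text{for }j=2,\dots,J.$$

These $J-1$ events are independent. For $a=\omega-\nu\ge\pi$, the variable $ah_j$ is uniform on an interval of length $a$, so

$$\Pr(\langle ah_j\rangle\le\eta_L)\le\frac{2\eta_L}{a}\Big(\frac a{2\pi}+1\Big)\le\eta_L .$$

The error probability is thus at most $\sum_L(|\mathcal N_L|\eta_L)^{J-1}\le\sum_L\delta/(2L^2)\le\delta$. ∎

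The set $\Sigma$ may still contain arbitrarily fast systems. However, these depend on the periods, whereas the plant is fixed before the periods are drawn.

## 4. Data-driven system parametrization

A bandwidth bound does not bound $\theta$, since $A$ may be far from normal. We now show that the data supply the rest. Throughout this section, $h,F,G,\hat\Phi,\sigma$ refer to the first block. By Lemma 2, all poles of all $\theta\in\hat\Sigma$ lie in

$$\Lambda=\{\lambda\mid|\mathrm{Im}\,\lambda|\le\Omega,\ e^{\lambda h_j}\in S_j\text{ for all }j\}.$$

**Assumption 4.** There are finitely many disjoint closed discs in $\mathbb C\setminus\{0\}$ whose union contains $S_1$ in its interior. Near this union, there is a holomorphic branch $g$ of $h^{-1}\log z$ such that $g(e^{\lambda h})=\lambda$ for all $\lambda\in\Lambda$ and such that $\psi(z)=g(z)/(z-1)$ is holomorphic.

This assumption involves only the data. The proof of Theorem 6 shows that it holds almost surely for controllable plants and small noise. By the composition rule for matrix functions, it implies

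$$A=g(F),\qquad B=\psi(F)G\qquad\text{for all }\theta\in\hat\Sigma.\tag{6}$$

For state measurements, the disturbance gain $\|e^{As}\|$ still has to be bounded. Let $\Gamma$ be the boundary of the discs and $|\Gamma|$ its length. Write $\hat\Phi=[\hat F\ \hat G]$ and

$$\gamma=\mathrm{dist}(S_1,\Gamma),\qquad R=\max_{z\in\Gamma}\|(zI-\hat F)^{-1}\|,\qquad c_0=\frac{|\Gamma|}{2\pi}\max_{z\in\Gamma}\max\{1,|z|,|g(z)|,|\psi(z)|\}.$$

**Proposition 5.** Let $\ell=1$, let Assumption 4 hold, and suppose that

$$16c_0R\Big(R+\frac{1+R\|\hat F\|}{\gamma}\Big)\varepsilon\le\sigma.\tag{7}$$

Then, with $\hat\theta=[g(\hat F)\ \ \psi(\hat F)\hat G]$, every $\theta\in\hat\Sigma$ satisfies

$$\|\theta-\hat\theta\|\le\varrho:=16c_0^2R^2(1+R+R\|\hat G\|)\,\varepsilon/\sigma.\tag{8}$$

**Proof.** Choose a unitary $V$ such that $V^*AV$ is lower triangular. Let $T_i$ be its leading $i\times i$ submatrix and $V_i$ the first $i$ columns of $V$, so that $V_i^*A=T_iV_i^*$. Define $R_0=0$ and

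$$F_i=e^{T_ih},\qquad R_i=\max_{z\in\Gamma}\|(zI-F_i)^{-1}\|,\qquad\rho_i=\|V_i^*([F\ G]-\hat\Phi)\|.$$

We derive three relations between these quantities.

First, $T_i=g(F_i)$, and $|e^{sg(z)}|\le\max\{1,|z|\}$ for $s\in[0,h]$. The Cauchy integral gives $\|e^{T_is}\|\le c_0R_i$, and in particular $1\le c_0R_i$. The signal $V_i^*x$ obeys a differential equation with matrices $(T_i,V_i^*B)$ and disturbance $V_i^*d$. Hence the columns of $V_i^*(Y-[F\ G]Z)$ have norm at most $4c_0R_i\varepsilon$, and

$$\rho_i\le aR_i,\qquad a:=4c_0\varepsilon/\sigma.\tag{9}$$

Second, $(zI-F_i)V_i^*=V_i^*(zI-F)$ differs from $V_i^*(zI-\hat F)$ by at most $\rho_i$ in norm. Thus $\sigma_{\min}(zI-F_i)\ge1/R-\rho_i$ on $\Gamma$, and

$$\rho_i\le1/(2R)\quad\Longrightarrow\quad R_i\le2R.\tag{10}$$

Third, $F_i$ is triangular with leading block $F_{i-1}$, its last diagonal entry lies in $S_1$, and $\|F_i\|=\|V_i^*F\|\le\|\hat F\|+\rho_i$. Block inversion yields

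$$R_i\le R_{i-1}+\frac{1+(\|\hat F\|+\rho_i)R_{i-1}}{\gamma}.\tag{11}$$

Now suppose that $R_{i-1}\le2R$ but $\rho_i>1/(2R)$. Inserting (11) into (9) and dividing by $\rho_i$ gives

$$1<4aR\Big(R+\frac{1+R\|\hat F\|}{\gamma}\Big),$$

which contradicts (7). By (10) and induction, $R_n\le2R$, and hence $\rho_n\le8c_0R\varepsilon/\sigma$. Finally, (6) and the resolvent identity give

$$\|A-g(\hat F)\|\le2c_0R^2\rho_n,\qquad\|B-\psi(\hat F)\hat G\|\le2c_0R(1+R\|\hat G\|)\rho_n .$$

Adding these bounds proves (8). ∎

The induction is essential. For given poles, $\|e^{As}\|$ can grow like $\|A\|^{n-1}$, so a direct estimate cannot exclude large $A$. Adding one Schur vector at a time makes (11) affine in the unknown error.

**Theorem 6.** Let Assumption 1 hold. Let $\theta_{\rm tr}$ be controllable, let $\kappa$ be the largest algebraic multiplicity of its poles, and fix the initial state. For almost every draw of the periods and inputs, there is a constant $c<\infty$, independent of $\varepsilon$, $\delta$ and the noise, such that

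$$\varepsilon\le1/c\ \text{ and }\ \delta\ge c\,\varepsilon^{(J-1)/\kappa}\quad\Longrightarrow\quad\|\theta-\theta_{\rm tr}\|\le c\,\varepsilon\ \text{ for all }\theta\in\hat\Sigma.$$

**Proof.** By Appendix A, the following hold almost surely.

- (G1) For nonzero $k\in\mathbb Z^J$, the number $2\pi\mathrm i\sum_jk_j/h_j$ is not a difference of two elements of $\mathrm{spec}(A_{\rm tr})\cup\{0\}$.
- (G2) All matrices $\mathcal O(e^{A_{\rm tr}h_j})$ are invertible.
- (G3) Without noise, all matrices $Z_j$ have full row rank.

Fix such a draw. All estimates below refer to $\varepsilon\to0$ and are uniform in the noise and in $\delta$.

*Acceptance.* The data are within $O(\varepsilon)$ of the noise-free data. By (G2) and (G3), $\hat\Phi$ is in each block within $O(\varepsilon)$ of the true difference equation, and $r_j=O(\varepsilon)$. Since $\hat H_j$ is monic, the sets $S_j$ are uniformly bounded. On $S_j$ we have $\det\hat H_j(z)=O(\varepsilon)$, and hence $\det(zI-e^{A_{\rm tr}h_j})=O(\varepsilon)$.

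By (G1), distinct poles have distinct exponentials. Therefore $S_j$ lies within $O(\varepsilon^{1/\kappa})$ of $\mathrm{spec}(e^{A_{\rm tr}h_j})$. By continuity of roots, every eigenvalue of $e^{A_{\rm tr}h_1}$ also has a root of $\det\hat H_1$ within that distance.

Let $L_0$ be an integer strictly larger than the true bandwidth. The imaginary part of every true pole is within $O(\varepsilon^{1/\kappa})$ of $\mathcal N_{L_0}$, and $|\mathcal N_{L_0}|\le2nL_0$. By (5), $L_0$ is accepted if $\delta\ge c\,\varepsilon^{(J-1)/\kappa}$ with $c$ large enough. Thus $\Omega\le L_0+\pi$.

*Choice of the branch.* The sets $\Lambda$ now lie in a fixed compact set. If $\lambda$ is a limit of their points as $\varepsilon\to0$, then

$$\lambda=\lambda'+2\pi\mathrm ik_1/h_1=\lambda''+2\pi\mathrm ik_2/h_2$$

for true poles $\lambda',\lambda''$ and integers $k_1,k_2$. By (G1), $k_1=k_2=0$. Hence $\Lambda$ eventually lies in any given neighborhood of the true poles.

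Choose small fixed discs around the points $e^{\lambda'h}$, and on them the branch with $g(e^{\lambda'h})=\lambda'$. By (G1), a disc contains $1$ only if $\lambda'=0$, in which case the singularity of $\psi$ is removable. So Assumption 4 holds for small $\varepsilon$. For $\ell=1$, the constants in Proposition 5 remain bounded and $\hat\theta=\theta_{\rm tr}+O(\varepsilon)$, which proves the claim.

*Remaining cases.* Let $\theta\in\hat\Sigma$. By Lemma 2, it has a difference equation $\Phi=\Phi_{\rm tr}+O(\varepsilon)$ for the period $h$. By (6), $A$ is a polynomial in $F$, so $(F,C)$ is observable. The difference equation places the rows of $CF^\ell$ in the row space of $\mathcal O(F)$, so $\mathcal O(F)$ is invertible.

Consequently, $(F,G,C)$ is similar to the observer form $(F_\Phi,G_\Phi,C)$ with coefficients $\Phi$. By (6), $\theta=\Psi(\Phi)$, where $\Psi$ applies (2) to the triple $(g(F_\Phi),\psi(F_\Phi)G_\Phi,C)$. The map $\Psi$ is analytic near $\Phi_{\rm tr}$, and $\Psi(\Phi_{\rm tr})=\theta_{\rm tr}$. Thus $\theta=\theta_{\rm tr}+O(\varepsilon)$. ∎

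The constant $c$ depends on the plant and on the draw, but the procedure does not use it. If the noise is too large, the output may be a large set, while Theorem 3 remains valid.

## 5. Stability analysis and controller design under aperiodic sampling

We consider linear controllers which hold the input between the instants $t_k$ and lead to a closed loop

$$\dot w(t)=\mathcal A(\theta)w(t)+\mathcal B(\theta)w(t_k),\qquad t\in[t_k,t_{k+1}),\tag{12}$$

with $\mathcal A,\mathcal B$ affine in $\theta$. This covers state feedback and dynamic output feedback. The MSI $h^\star(\theta)$ is the supremum of all $\bar h$ for which (12) is exponentially stable, uniformly over all sequences $t_k\to\infty$ with gaps in $(0,\bar h]$. It is zero if there is no such $\bar h$. The data guarantee the value $\hat h=\inf_{\theta\in\hat\Sigma}h^\star(\theta)$.

**Corollary 7.** Let Assumption 1 hold and fix $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\hat h\le h^\star(\theta_{\rm tr})$ for all controllers simultaneously. If $\theta_{\rm tr}$ is controllable, then almost surely $\liminf_{\varepsilon\to0}\hat h\ge h^\star(\theta_{\rm tr})$ for every controller.

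**Proof.** The first claim follows from Theorem 3. For the second, let $0<\bar h<h^\star(\theta_{\rm tr})$. The true transition matrices from $t_i$ to $t_k$ are bounded by $c_1e^{-\beta(t_k-t_i)}$ for some $\beta>0$. For $\theta$ near $\theta_{\rm tr}$, the transition matrix over one gap changes by at most $c_2(t_{k+1}-t_k)\|\theta-\theta_{\rm tr}\|$. With $t_0=0$, variation of constants and the discrete Gronwall inequality give

$$\|w(t_k)\|\le c_1\exp\!\big(-(\beta-c_1c_2e^{\beta\bar h}\|\theta-\theta_{\rm tr}\|)t_k\big)\|w(0)\|.$$

Hence $h^\star\ge\bar h$ on a neighborhood of $\theta_{\rm tr}$, and Theorem 6 applies. ∎

Since the first claim is simultaneous, the controller may be designed from the same data. For $\ell=1$, the ball (8) is the set

$$\begin{bmatrix}\theta^\top\\I\end{bmatrix}^\top P_c\begin{bmatrix}\theta^\top\\I\end{bmatrix}\succeq0,\qquad P_c=\begin{bmatrix}-I&\hat\theta^\top\\\hat\theta&\varrho^2I-\hat\theta\hat\theta^\top\end{bmatrix},$$

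where $\hat\theta$ is replaced by its real part if necessary. This $P_c$ is invertible and has $n$ positive eigenvalues. The analysis and design conditions of Berberich et al. (2021) can therefore be applied to it unchanged, with neither derivative data nor norm bounds.

## 6. Limits of certification from samples

We first show that Assumption 1 is necessary.

**Theorem 8.** Let $p\ge2$ and $\ell\ge2$, and admit all noise satisfying (3). Apply any $\delta$-sound procedure to any plant, and suppose that the data happen to be noise-free. Then the probability that $\hat\Sigma$ is bounded or contains only stabilizable systems is at most $\delta$.

**Proof.** In this proof, subscripts on $y$ and $d$ denote components. For $a\in\mathbb N$, let $\theta_a$ be the system

$$y_1^{(\ell)}=a(\dot y_2-y_1)+d_1,\qquad y_{i+1}^{(\ell)}=y_i^{(\ell-1)}+d_{i+1}\quad(1\le i<p).\tag{13}$$

It is of the form (1) because $\ell\ge2$. It has a pole at zero and is not affected by $u$, so it is not stabilizable. For any smooth scalar function $f$, substitution shows that

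$$y_1=f^{(p-1)},\qquad y_i=f^{(p-i)}+a^{-1}f^{(p-i+\ell)}\quad(i\ge2)$$

solves (13) with $d_2=a^{-1}f^{(p+2\ell-2)}$ and all other $d_i=0$. As $a\to\infty$, we have $d\to0$ and $y\to\mathcal Df:=\mathrm{col}(f^{(p-1)},\dots,f)$, uniformly on bounded intervals.

Let $\bar y$ be the noise-free response of the given plant to the applied input. It is continuous. Fix $0<\beta<\tau$, and let $f_k$ be the polynomial of degree less than $p$ with $\mathcal Df_k(k\tau)=\bar y(k\tau)$. Let $\phi$ be smooth, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. We set $f=f_0$ on $[0,\tau]$ and, for $k\ge1$,

$$f(t)=f_{k-1}(t)+\phi\Big(\frac{t-k\tau}{\beta}\Big)\big(f_k(t)-f_{k-1}(t)\big),\qquad t\in[k\tau,(k+1)\tau].$$

The function $f$ is smooth and depends causally on the input. Outside $T=\bigcup_k(k\tau,k\tau+\beta)$, the difference $\mathcal Df-\bar y$ tends to zero as $\tau\to0$, uniformly on bounded intervals and in $\beta$. For fixed $\tau$, the set $T$ decreases to $\emptyset$ as $\beta\to0$.

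Let $\eta>0$, and consider the run of the procedure on the given plant. We choose first $\tau$ and then $\beta$ small. For all large $a$, the following then holds with probability at least $1-\eta$: no sample falls into $T$, $\|y-\bar y\|\le\varepsilon$ at all samples, and $\|d\|\le\varepsilon$ until the run ends.

Now run the procedure on $\theta_a$ with the same random numbers and the initial state determined by $f_0$. Use the above $d$ and the measurement noise $\bar y-y$, replacing either by zero whenever it violates (3). On the event just described, the two runs coincide. Soundness for $\theta_a$ thus gives $\Pr(\theta_a\notin\hat\Sigma)\le\delta+\eta$ in the original run, for all large $a$.

Since $\eta$ is arbitrary, Fatou's lemma shows that $\hat\Sigma$ excludes all but finitely many $\theta_a$ with probability at most $\delta$. Both events in the statement imply such an exclusion. ∎

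Success with probability $\delta$ is also achieved by ignoring the data and guessing with that probability. Theorems 3, 6 and 8 therefore show that Assumption 1 characterizes the cases in which samples alone can certify a controller. All poles of (13) are zero, so even a prior bandwidth bound would not remove this obstruction.

We next consider the role of randomness. Let $\theta_{\rm tr}$ have a simple pole $\alpha+\mathrm i\omega_0$ with $\omega_0>0$. In modal coordinates,

$$\dot z=(\alpha+\mathrm i\omega_0)(z-bu),\qquad y=\mathrm{Re}(c_zz)+y_{\rm rest},$$

with $z\in\mathbb C$, where $y_{\rm rest}$ collects the other modes. We replace $\omega_0$ by $\omega>0$, keeping $b$, $c_z$, the other modes and the modal initial state. The determinant of $\mathcal O$ is a polynomial in $\omega$ which is nonzero at $\omega_0$. For all but finitely many $\omega$, we thus obtain a system $\theta_\omega$ of the form (1).

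**Theorem 9.**

(a) Consider noise-free data from $\theta_{\rm tr}$, generated by any piecewise constant input with finitely many switches and any finite set of sampling instants. For every $\varepsilon>0$, the set $\Sigma$ is unbounded. If $\alpha\ge0$, then $\inf_{\theta\in\Sigma}h^\star(\theta)=0$ for every controller.

(b) Consider a $\delta$-sound procedure which samples at time zero and at most $N$ further instants. Suppose that its gaps take at most $J\ge1$ different values, all in $[1,2]$, and that its input lies in $[-1,1]^m$ and is held between samples. Let $I\subset(0,\infty)$ be an open interval of length at most $\pi$. Suppose that, for $\omega$ uniform on $I$, noise-free data from $\theta_\omega$ lead to a bounded $\hat\Sigma$ with probability at least $1/2$. If $\varepsilon\le1$, then

$$\delta\ge c'\varepsilon^{J-1},$$

where $c'>0$ depends only on $N$, $J$, $I$, $\theta_{\rm tr}$ and the initial state.

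**Proof.** Over a hold interval of length $t$, the mode evolves as

$$z\mapsto z+\big(e^{(\alpha+\mathrm i\omega)t}-1\big)(z-bu).\tag{14}$$

The samples hence depend on $\omega$ only through the numbers $e^{\mathrm i\omega t}$, and they do so polynomially.

We use Dirichlet's pigeonhole argument in the following form. For $a_1,\dots,a_s\in\mathbb R$ and $q\in\mathbb N$, the integers $k\ge0$ with $\mathrm{dist}(ka_i,\mathbb Z)\le1/q$ for all $i$ have lower density at least $q^{-s}$. Indeed, among $k=0,\dots,k_{\max}$, a fraction of at least $q^{-s}$ of the points $(ka_i)_i$ modulo one share a cube of side $1/q$. Subtracting the smallest of these $k$ from each of them gives the required integers.

(a) Let the $a_i$ be the lengths of the intervals into which the switching and sampling instants divide the experiment, and take $q$ large. Then $\theta_\omega\in\Sigma$ for infinitely many $\omega=\omega_0+2\pi k$, so $\Sigma$ is unbounded.

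If $\alpha\ge0$, the factor $e^{(\alpha+\mathrm i\omega)t}-1$ is negative for $t=\pi/\omega$ and nonnegative for $t=2\pi/\omega$. Whatever $u$ is, $z$ lies on the segment between its two corresponding successors, so one of them has modulus at least $|z|$. Choosing the gaps accordingly prevents convergence. Hence $h^\star(\theta_\omega)\le2\pi/\omega$.

(b) By (14), there is a constant $c_3$ such that the samples of $\theta_\omega$ and $\theta_{\omega'}$ in the same experiment differ by at most $c_3\max_j\langle(\omega'-\omega)h_j\rangle$. Put $q=\lceil2\pi c_3/\varepsilon\rceil$, and fix the random numbers of the procedure. The first gap $h_1$ does not depend on $\omega$, because $y(0)$ does not.

Consider a plant $\theta_{\omega'}$ with $\omega'=\omega+2\pi k/h_1$, where $\omega\in I$ and $k\ge0$. This representation is unique, since $|I|\le2\pi/h_1$. Let the measurement noise move each sample to that of $\theta_\omega$, as long as (3) permits. In all other cases, let it be zero. This rule is causal.

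Let $h_1,\dots,h_J$ be the gaps used in the noise-free run on $\theta_\omega$. The two runs coincide if $\mathrm{dist}(kh_j/h_1,\mathbb Z)\le1/q$ for all $j\ge2$. Such $k$ have lower density at least $q^{1-J}$. If the run on $\theta_\omega$ returns a bounded set, all but finitely many of them produce an error. By Fatou's lemma,

$$\liminf_{W\to\infty}\frac1W\big|\{\omega'\in(0,W]\mid\text{error on }\theta_{\omega'}\}\big|\ \ge\ \frac{h_1}{2\pi}\,q^{1-J}\,\big|\{\omega\in I\mid\hat\Sigma\text{ is bounded}\}\big|,$$

where $|\cdot|$ is Lebesgue measure. We take expectations and apply Fatou's lemma again. Soundness bounds the expected left-hand side by $\delta$, so $\delta\ge|I|q^{1-J}/(4\pi)$. ∎

The exponent in (b) is exact under Assumption 1. Let $J\ge2$, let $\theta_{\rm tr}$ be controllable with simple poles, and let $I$ be a short interval around $\omega_0$. The constant in Theorem 6 is finite for almost every $\omega\in I$ and almost every draw. It therefore lies below some fixed $\bar c$ with probability at least $1/2$. For small $\varepsilon$, the procedure of Section 3 with $\delta=\bar c\,\varepsilon^{J-1}$ then satisfies the hypotheses of (b). Thus one period cannot make the error probability arbitrarily small, and each further period gains one power of $\varepsilon$.

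## 7. Example

We illustrate the bandwidth test by a direct calculation for the oscillator $\dot z=4\mathrm i(z-u)$, where both real components of $z$ are measured. Its frequency exceeds the Nyquist frequency of every period in $[1,2]$.

With held inputs and the gaps $1.5$ and $3$ used by Berberich et al. (2021), all frequencies $4+4\pi k/3$ give identical state samples. By Theorem 9(a), no other schedule with held inputs guarantees a positive MSI on all of $\Sigma$ either.

Now apply the procedure, and suppose that $\varepsilon\le10^{-3}$ and that the recorded blocks satisfy $\sigma_j\ge1/2$. Since $e^{As}$ is orthogonal, each estimate $\hat\Phi$ has error at most $8\varepsilon$ and norm at most $3$. Hence $r_j\le64\varepsilon$, and $S_j$ lies within $72\varepsilon$ of $\{e^{\pm4\mathrm ih_j}\}$. The set $\mathcal N_5$ has at most eight elements and contains points within $\arcsin(8\varepsilon)$ of $\pm4$. Thus $L=5$ is accepted if

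$$\arcsin(72\varepsilon)+2\arcsin(8\varepsilon)\le\tfrac18(\delta/50)^{1/(J-1)}.$$

For $J=10$ and $\delta=10^{-6}$, this holds whenever $\varepsilon\le1.9\cdot10^{-4}$. The data then certify a bandwidth of at most $5+\pi$.

## Appendix A: Satisfaction of (G1)–(G3)

Condition (G1) excludes countably many null sets of periods.

For (G2), note that $\mathcal O(e^{A_{\rm tr}h})$ has the same rank as $\mathcal O((e^{A_{\rm tr}h}-I)/h)$. The latter tends to the invertible matrix $\mathcal O(A_{\rm tr})$ as $h\to0$. Hence the analytic function $h\mapsto\det\mathcal O(e^{A_{\rm tr}h})$ has only isolated zeros.

For (G3), we use an argument of Hautus (1977), compare also van Waarde (2022). Fix the periods, a block, and its noise-free initial state. By (G1), no two poles differ by a nonzero multiple of $2\pi\mathrm i/h$, so the sampled pair $(F,G)$ is controllable (Kalman et al., 1963). The vector

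$$\xi_k=\mathrm{col}(x(\tau_k),u_k,\dots,u_{k+\ell-1})\in\mathbb R^{n+m\ell}$$

is then the state of a controllable system $\xi_{k+1}=\mathcal F\xi_k+\mathcal Gu_{k+\ell}$.

Choose $u_0\ne0$, so that $\xi_0\ne0$. If the span of $\xi_0,\dots,\xi_k$ contains $\mathcal F\xi_k+\mathcal Gu$ for all $u$, then it contains the range of $\mathcal G$ and is $\mathcal F$-invariant. By controllability, it is then the whole space. Otherwise, its dimension can be increased by the next input. Hence some input makes the first $n+m\ell=\ell(p+m)$ vectors $\xi_k$ independent.

Their determinant is therefore a nonzero polynomial in the input values, and it is nonzero almost surely. By (G2), the noise-free $\zeta_k$ is the image of $\xi_k$ under a fixed invertible matrix. This proves (G3).
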